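# Smoothing randomly placed data: the exact limits that the moments of the weight put on the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lombardi & Schneider studied weighted averages of measurements located at the points of a Poisson process. They bounded the noise of such maps and expanded the effective weight in the moments of the weight function. We determine how far results of this kind can be improved. The weight is non-negative, the measurement errors have constant variance, and the field and the density are arbitrary. Given the probability of an empty support and the first $k\ge2$ moments of a weight that takes infinitely many values, we find the exact ranges of the measurement noise at a point, of the effective number of objects, and of the correcting factor. The end points correspond to step weights built from Gauss and Radau quadrature rules, although the three quantities are non-linear in the distribution of the weights. In particular, if the support is almost surely non-empty, the measurement noise exceeds the customary estimate $\sigma^2/\mathcal N$ by at most an optimal factor $\simeq1.386$, where $\mathcal N$ is the weight number. For the moments of a Gaussian on a uniformly populated plane, at fixed $\mathcal N$, the best noise formula based on $k$ moments has a worst-case error of exact order $k^{-\mathcal N}$.

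## 1. Introduction

Maps of extinction or of gravitational shear are usually made by averaging, with a weight function, measurements taken wherever a suitable object happens to lie. The error bar of the map is then estimated from one or two integrals of the weight. This is justified when many objects contribute to each point. Near edges and masks, or where the density is low, few objects contribute, and it is less clear what these integrals say about the noise.

The statistics of such maps were worked out by Lombardi & Schneider (2001, 2002, 2003; hereafter LS01, LS02, LS03). At a fixed point of the map the estimator is

$$
\tilde f=\sum_n p_n\hat f_n,\qquad p_n=\frac{w(\theta_n)}{y},\qquad y=\sum_m w(\theta_m), \tag{1}
$$

where $w\ge0$. We assume that:

1. The locations $\theta_n$ form a Poisson process with density $\rho(\theta)$ on a field $\Omega$, finite or infinite.
2. Given the locations, the errors $\hat f_n-f(\theta_n)$ are independent, with mean zero and variance $\sigma^2$. This variance is constant, except in Sect. 3.1.

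The moments of the weight are

$$
S_j=\int_{w>0}w^j\rho\,\mathrm d^2\theta , \tag{2}
$$

and we normalize $w$ so that $S_1=1$. The expected number of objects in the support of $w$ is $M=S_0\le\infty$. With probability $P=\mathrm e^{-M}$ the support is empty, and the configuration is then discarded. LS03 showed that the average map is $f$ smoothed with the effective weight $w_{\rm eff}=wC(w)$, where the correcting factor is

$$
C(v)=\frac1{1-P}\int_0^\infty \mathrm e^{-vs-\varphi(s)}\,\mathrm ds,\qquad 
\varphi(s)=\int_\Omega\bigl(1-\mathrm e^{-sw}\bigr)\rho\,\mathrm d^2\theta . \tag{3}
$$

The measurement noise, the weight number, and the effective weight number are given by

$$
T_\sigma=\frac{\sigma^2}{1-P}\Bigl\langle\sum_np_n^2\Bigr\rangle,\qquad
\frac1{\mathcal N}=(1-P)S_2,\qquad
\frac1{\mathcal N_{\rm eff}}=(1-P)\int_\Omega w_{\rm eff}^2\,\rho\,\mathrm d^2\theta . \tag{4}
$$

Brackets denote unconditional averages, with $p_n=0$ when $y=0$.

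LS03 obtained the bounds $\sigma^2/\mathcal N_{\rm eff}\le T_\sigma<\sigma^2$ and $\mathcal N_{\rm eff}\ge\max(1,\mathcal N)$, and an expansion of $C$ in the moments $S_j$. They also remarked, in the caption of their Fig. 3, that $\sigma^2/\mathcal N$ follows $T_\sigma$ unexpectedly well. Here we ask for the best statement that can be made from $P$ and $S_1,\dots,S_k$ alone. We obtain:

- (*i*) the exact ranges of $T_\sigma$, $\mathcal N_{\rm eff}$ and $C(v)$ for every $k\ge2$, provided the prescribed moments are those of a weight with infinitely many values (Theorem 1);
- (*ii*) closed forms for $k=2$, which show by how much $\sigma^2/\mathcal N$ can underestimate the noise;
- (*iii*) matching lower and upper bounds, of order $k^{-\mathcal N}$, on the uncertainty in $T_\sigma$ left by $k$ moments of a Gaussian on a uniformly populated plane (Theorem 2).

The closest earlier results come from two fields. The Markov–Krein theory shows that quadrature rules are extremal for suitable *linear* functionals of a measure with given moments (Karlin & Studden 1966; Pinkus & Quesada 2012). Laplace transforms are an example (Eckberg 1977), and our inequalities for $C(v)$ also follow directly from that theory. The noise, however, involves $\varphi'^2\mathrm e^{-\varphi}$, and the rule that minimizes the first factor maximizes the second. The main step of this paper is a stronger comparison that overcomes this difficulty.

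For a fixed number of independent weights, $\langle\sum p_n^2\rangle$ is the mean inverse effective sample size of importance sampling. Its asymptotics were studied with Laplace transforms by Fuchs et al. (2001), and a non-asymptotic bound follows from Agapiou et al. (2017). We replace that bound with the optimal one.

Section 2 contains the comparison and the solution of the general problem. Its consequences are derived in Sect. 3, and Sect. 4 concludes. The weights that approach the limits are constructed in Appendix A.

## 2. Main results

### 2.1. Reduction to a single function

Let $\mu$ be the measure on $(0,\infty)$ that gives the expected number of objects with weight in a given set. The field, the density and the weight enter Eqs. (2–4) only through $\mu$. Conversely, every $\mu$ with $\int w\,\mathrm d\mu=1$ occurs: on a plane of uniform density, take the radially non-increasing weight for which $\{w>v\}$ has area $\mu\bigl((v,\infty)\bigr)/\rho$.

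We mostly use the probability measure $\mathrm d\nu=w\,\mathrm d\mu$, for which

$$
\varphi'(s)=\int \mathrm e^{-sw}\,\mathrm d\nu(w),\qquad \varphi(0)=0 . \tag{5}
$$

Equation (5) defines $\varphi$ for any probability measure $\nu$ on $[0,\infty)$, even one with an atom at $0$. The function $\varphi$ is concave and increases strictly to $M_\nu=\int w^{-1}\mathrm d\nu$. Let $\psi$ be its inverse, and define

$$
h(x)=s\varphi'(s)\big|_{s=\psi(x)}=\frac{\psi(x)}{\psi'(x)},\qquad
\Delta(x,x')=\varphi\bigl(\psi(x)+\psi(x')\bigr)-x'\quad(x<x'). \tag{6}
$$

We set $h(x)=0$ for $x\ge M_\nu$, and $\Delta(x,x')=0$ for $x'\ge M_\nu$. Concavity gives

$$
0\le\Delta(x,x')\le h(x')\le x' . \tag{7}
$$

Keeping $P$ fixed, we now define three functionals of $\nu$:

$$
T[\nu]=1-P-\int_0^\infty s\,\varphi'^2\,\mathrm e^{-\varphi}\,\mathrm ds
=1-P-\int_0^\infty h(x)\,\mathrm e^{-x}\,\mathrm dx, \tag{8}
$$

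$$
R[\nu]=\frac{1-P^2}{2}-2\iint_{0<x<x'}\Delta(x,x')\,\mathrm e^{-x-x'}\,\mathrm dx\,\mathrm dx', \tag{9}
$$

$$
c_v[\nu]=\int_0^\infty\mathrm e^{-vs-\varphi(s)}\,\mathrm ds\qquad(v>0). \tag{10}
$$

If $\nu$ comes from an actual weight, so that $M_\nu=M$, then

$$
\frac{T_\sigma}{\sigma^2}=\frac{T[\nu]}{1-P},\qquad
\frac1{\mathcal N_{\rm eff}}=\frac{R[\nu]}{1-P},\qquad
C(v)=\frac{c_v[\nu]}{1-P}. \tag{11}
$$

The last identity is Eq. (3). For the first, note that $\langle(\sum p_n)^2\rangle=1-P$ and $\langle\mathrm e^{-sy}\rangle=\mathrm e^{-\varphi(s)}$. The Mecke formula for sums over pairs of Poisson points then gives

$$
\Bigl\langle\sum_{n\ne m}p_np_m\Bigr\rangle
=\iint\bigl\langle(w+w'+y)^{-2}\bigr\rangle\,\mathrm d\nu(w)\,\mathrm d\nu(w')
=\int_0^\infty s\,\varphi'^2\,\mathrm e^{-\varphi}\,\mathrm ds . \tag{12}
$$

For the second identity, let $X$ and $X'$ be independent exponential variables of unit mean, and put $\psi=\infty$ on $[M,\infty)$. Equation (10) gives $wc_w=\langle1-\mathrm e^{-w\psi(X)}\rangle$, so

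$$
\int(wc_w)^2\,\mathrm d\mu=\bigl\langle\varphi(\psi(X))+\varphi(\psi(X'))-\varphi(\psi(X)+\psi(X'))\bigr\rangle .
$$

For $X<X'$ the quantity in brackets equals $\min(X,M)-\Delta(X,X')$. Since $\langle\min(X,X',M)\rangle=(1-P^2)/2$, the average is $R[\nu]$.

All three functionals are controlled by $h$.

**Lemma 1.** *Let $F$ be $T$, $R$ or $c_v$.*

*(a) If two measures $\bar\nu,\nu$ satisfy $\bar h\ge h$ everywhere, then $F[\bar\nu]\le F[\nu]$.*

*(b) If $\nu^{(n)}\to\nu$ weakly, then $h^{(n)}(x)\to h(x)$ for $x<M_\nu$. If in addition $h^{(n)}(x)\to0$ for every $x>M_\nu$, then $F[\nu^{(n)}]\to F[\nu]$.*

*Proof.* (a) For $T$ this is Eq. (8). Since $h$ is positive exactly on $(0,M_\nu)$, we have $M_{\bar\nu}\ge M_\nu$. For $x<x'<M_\nu$,

$$
\frac{\psi(x)}{\psi(x')}=\exp\Bigl(-\int_x^{x'}\frac{\mathrm du}{h}\Bigr)\le\frac{\bar\psi(x)}{\bar\psi(x')}. \tag{13}
$$

Divide by $x$ and let $x\to0$. This gives $\bar\psi\le\psi$, hence $\bar\varphi\ge\varphi$, which settles $c_v$. Next, Eqs. (6) and (13) give

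$$
\int_{x'}^{x'+\bar\Delta}\frac{\mathrm du}{\bar h}
=\ln\Bigl[1+\frac{\bar\psi(x)}{\bar\psi(x')}\Bigr]
\ge\ln\Bigl[1+\frac{\psi(x)}{\psi(x')}\Bigr]
=\int_{x'}^{x'+\Delta}\frac{\mathrm du}{h}
\ge\int_{x'}^{x'+\Delta}\frac{\mathrm du}{\bar h}.
$$

Hence $\bar\Delta\ge\Delta$. This is trivially true for $x'\ge M_\nu$ as well, which settles $R$.

(b) The functions $\varphi^{(n)}$ and their derivatives converge locally uniformly. Hence $\psi^{(n)}$, $h^{(n)}$ and $\Delta^{(n)}$ converge for arguments below $M_\nu$. For $x'>M_\nu$, the additional hypothesis and Eq. (7) give $\Delta^{(n)}\to0$. Dominated convergence, again with Eq. (7), completes the proof. ∎

Relation (13) is known in reliability theory as the star order (see Shaked & Shanthikumar 2007).

### 2.2. Step weights

We use the following standard facts (e.g., Gautschi 2004). Consider a positive measure on $(0,\infty)$ that is not carried by a finite set, and whose moments up to the degree indicated are finite.

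- It has a unique *Gauss rule*. This consists of positive masses at $m$ positive nodes, and integrates exactly all polynomials of degree $\le2m-1$.
- It has a unique *Radau rule*. This consists of positive masses at $0$ and at $m-1$ positive nodes, and is exact up to degree $2m-2$.

Each rule is a continuous function of the moments that it reproduces. If the measure is carried by $[0,b]$, so are the rules.

Fix $k\ge2$ and a weight with $S_k<\infty$ that *takes infinitely many values*, meaning that $\mu$ is not carried by a finite set. Let $\mathcal W_k$ be the class of all weights, on any field and with any density, that have the same $M,S_1,\dots,S_k$. For $1\le j\le k$ we define a probability measure $\nu_j$ as follows:

- if $j=2m$, it is the $m$-node Gauss rule of $\nu$;
- if $j=2m-1$ and $M=\infty$, it is the $m$-node Radau rule of $\nu$;
- if $j=2m-1$ and $M<\infty$, it is $w$ times the $m$-node Gauss rule of $\mu$.

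The measure $\nu_j$ reproduces $S_i=\int w^{i-1}\mathrm d\nu$ for $1\le i\le j$, and it is the same for all members of $\mathcal W_k$. Its positive nodes are the heights of a step weight. We write $\varphi_j$, $h_j$ and $M_j$ for the associated quantities, and $\omega$ for the monic polynomial whose zeros are the positive nodes.

In the next three subsections we prove that every member of $\mathcal W_k$ satisfies

$$
h_j\le h\quad(j\text{ even}),\qquad h_j\ge h\quad(j\text{ odd}). \tag{14}
$$

Each case rests on one observation. Suppose that a continuous function $\xi$ has Laplace transform $\mathcal L[\xi](z)=(z+a)^{-2}\mathcal L[g](z)$, with $g\ge0$. Then $\xi(s)=\int_0^s(s-u)\mathrm e^{-a(s-u)}g(u)\,\mathrm du$. Differentiating, and using $s\ge s-u$, we find

$$
\xi\ge0,\qquad s\,\xi'(s)\ge(1-as)\,\xi(s). \tag{15}
$$

### 2.3. Upper limit on the noise

Let $j$ be even and put $q=\omega^2$, a polynomial of degree $j$. As a function of $w$, the expression $[1-q(w)/q(-z)]/(z+w)$ is a polynomial of degree $j-1$. It therefore has the same integral under $\nu$ and $\nu_j$. Since $q$ vanishes at the nodes, we obtain the classical remainder formula

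$$
\mathcal L[\varphi'-\varphi_j'](z)=\int\frac{\mathrm d\nu-\mathrm d\nu_j}{z+w}
=\frac1{q(-z)}\int\frac{q(w)\,\mathrm d\nu}{z+w}\qquad(z>0). \tag{16}
$$

The last integral is finite because $S_j<\infty$. It is the transform of the non-negative function $\int q(w)\mathrm e^{-sw}\mathrm d\nu$. Moreover $q(-z)=\prod_i(z+a_i)^2$, where the $a_i$ are the nodes, and each factor $1/(z+a_i)$ acts as a convolution with a positive function. Hence $\varphi'\ge\varphi_j'$ and $M_j\le M$. Also, $\xi=\varphi-\varphi_j$ satisfies Eq. (15) with $a$ the *smallest* node.

This choice of $a$ gives $\varphi_j''\le-a\varphi_j'$. Take $x<M_j$, and define $s\le t$ by $\varphi(s)=\varphi_j(t)=x$. Then

$$
\begin{aligned}
t\varphi_j'(t)-s\varphi_j'(s)&=\int_s^t\bigl[\varphi_j'(u)+u\varphi_j''(u)\bigr]\mathrm du\\
&\le(1-as)\bigl[\varphi_j(t)-\varphi_j(s)\bigr]
=(1-as)\,\xi(s)\le s\,\xi'(s).
\end{aligned} \tag{17}
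$$

Adding $s\varphi_j'(s)$ to both sides gives $h_j(x)\le h(x)$. For $x\ge M_j$ we have $h_j(x)=0$, so the inequality holds there too.

### 2.4. Lower limit: infinite fields

Let $j$ be odd and $M=\infty$. Equation (16) now holds with $q(w)=w\,\omega(w)^2$, for which $q(-z)=-z\,\omega(-z)^2$. The transform of $\xi=\varphi_j-\varphi$ therefore contains the factor $z^{-2}$, and Eq. (15) holds with $a=0$.

For $x>0$, define $t\le s$ by $\varphi_j(t)=\varphi(s)=x$. Since $\varphi_j''\le0$,

$$
s\varphi_j'(s)-t\varphi_j'(t)\le\varphi_j(s)-\varphi_j(t)=\xi(s)\le s\,\xi'(s). \tag{18}
$$

Rearranging gives $h(x)\le h_j(x)$.

### 2.5. Lower limit: finite fields

Let $j=2m-1$ and $M<\infty$. The rule now has no node at the origin, and the previous argument does not apply. Instead, we deform $\mu$ into its Gauss rule along a path on which $h$ never decreases.

Suppose first that $\mu$ has finitely many atoms, say $n_0\ge m$. Its Jacobi matrix is symmetric, tridiagonal and positive definite, with off-diagonal entries $\beta_i>0$. Let $J_n$ be the leading $n\times n$ block. The $n$-node Gauss rule assigns to a function $g$ the value $M\,[g(J_n)]_{11}$, and for $n=n_0$ this rule is $\mu$ itself (Golub & Welsch 1969).

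We vary the last diagonal entry, a device used by Golub (1973) to compute Radau rules. For $2\le n\le n_0$ and $\tau\ge0$, put

$$
J=J_n+\tau\,e_ne_n^{\mathsf T},\qquad \varphi_\tau(s)=M\bigl[1-(\mathrm e^{-sJ})_{11}\bigr].
$$

Thus $\varphi_\tau$ belongs to a measure $\mu_\tau$ of mass $M$, carried by the eigenvalues of $J$. By Duhamel's formula, $\xi=\partial_\tau\varphi_\tau$ is $M$ times the convolution of $(\mathrm e^{-sJ})_{1n}$ with itself. Cramer's rule then gives

$$
\mathcal L[\xi](z)=M\bigl[(z+J)^{-1}\bigr]_{1n}^{\,2}=\frac{M\beta_1^2\cdots\beta_{n-1}^2}{\det(z+J)^2}. \tag{19}
$$

Hence Eq. (15) holds with $a$ the smallest eigenvalue of $J$. For the same $a$ we have $\varphi_\tau''\le-a\varphi_\tau'$. At fixed $x=\varphi_\tau(s)<M$ we have $\mathrm ds/\mathrm d\tau=-\xi/\varphi_\tau'$, and so

$$
\partial_\tau h_\tau(x)=s\xi'-\Bigl(1+\frac{s\varphi_\tau''}{\varphi_\tau'}\Bigr)\xi\ \ge\ s\xi'-(1-as)\xi\ \ge\ 0. \tag{20}
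$$

As $\tau\to\infty$, the Schur complement formula shows that $[(z+J)^{-1}]_{11}\to[(z+J_{n-1})^{-1}]_{11}$ for $z>0$. The total mass is fixed, so $\mu_\tau$ converges weakly to the Gauss rule with $n-1$ nodes. It follows that $\varphi_\tau$ and $\varphi_\tau'$ converge locally uniformly in $s>0$, and that $h_\tau(x)$ converges to its value for that rule. Thus $h$ does not decrease when we pass from $n$ nodes to $n-1$. Descending from $n_0$ to $m$ proves $h\le h_j$.

For a general $\mu$, replace $w$ by its mean on each cell of a refining sequence of finite partitions that generates the Borel sets. This preserves $M$ and $S_1$, and the new weights converge to $w$ in $L^j(\mu)$. The matrix $(S_{i+l})_{0\le i,l<m}$ is positive definite, so the approximations eventually have at least $m$ atoms, and their $m$-node Gauss rules converge. By Lemma 1(b), the inequality passes to the limit for $x<M$. For $x\ge M$ both sides vanish. This completes the proof of Eq. (14).

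### 2.6. Final solution

**Theorem 1.** *Let $k\ge2$. Let $M\le\infty$ and $S_1,\dots,S_k<\infty$ be the moments of a weight that takes infinitely many values. Call $j_-$ the odd member and $j_+$ the even member of $\{k-1,k\}$. For each of $F=T$, $R$ and $c_v$, the values of $F$ on $\mathcal W_k$ form an interval with end points*

$$
\inf_{\mathcal W_k}F=F[\nu_{j_-}],\qquad \sup_{\mathcal W_k}F=F[\nu_{j_+}]. \tag{21}
$$

*Through Eq. (11), these are the exact ranges of $T_\sigma$, $1/\mathcal N_{\rm eff}$ and $C(v)$. The end points need not be attained.*

*Proof.* Equation (14) and Lemma 1(a) show that $F$ lies between the two values. Appendix A constructs members of $\mathcal W_k$ that approach each of them. Finally, $\mathcal W_k$ is a convex set of measures, and $F$ is continuous along its segments by Lemma 1(b). The set of values is therefore an interval. ∎

## 3. Properties

### 3.1. Scaling and non-constant variance

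Quadrature rules commute with multiplying the measure by a constant and with rescaling $w$. Multiplying $\rho$ by a constant therefore leaves the relative heights and areas of the extremal steps unchanged. The same shapes are extremal at every density.

If $\sigma_{\min}^2\le\sigma^2(\theta)\le\sigma_{\max}^2$, then $(1-P)T_\sigma=\langle\sum\sigma^2(\theta_n)p_n^2\rangle$. All upper limits on $T_\sigma$ then hold with $\sigma^2_{\max}$, and all lower limits with $\sigma^2_{\min}$.

### 3.2. Behavior of $T_\sigma$ and $\mathcal N_{\rm eff}$

Take $k=2$, and put $\lambda=1/S_2=(1-P)\mathcal N$. The rule $\nu_2$ is a top-hat that contains on average $\lambda$ objects. The rule $\nu_1$ is a top-hat with $M$ objects, or the unit mass at $0$ if $M=\infty$. For a Poisson variable $K$ of mean $\lambda$, define

$$
t(\lambda)=\Bigl\langle\frac1{\max(K,1)}\Bigr\rangle
=\mathrm e^{-\lambda}\Bigl(1+\sum_{n\ge1}\frac{\lambda^n}{n\,n!}\Bigr),\qquad t(\infty)=0 . \tag{22}
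$$

For the top-hat with $\lambda$ objects, the quantity (12) equals $1-t(\lambda)$, and $\int(wc_w)^2\mathrm d\mu=(1-\mathrm e^{-\lambda})^2/\lambda$. These values determine the integrals in Eqs. (8) and (9), and we find

$$
\frac{t(M)-P}{1-P}\le\frac{T_\sigma}{\sigma^2}\le\frac{t(\lambda)-P}{1-P}, \tag{23}
$$

$$
\frac{1-P}{M}\le\frac1{\mathcal N_{\rm eff}}\le\frac1{1-P}\Bigl[\frac{(1-\mathrm e^{-\lambda})^2}{\lambda}+\frac{\mathrm e^{-2\lambda}-P^2}{2}\Bigr]. \tag{24}
$$

One-node rules always exist, so these inequalities hold for every weight with $S_2<\infty$. They are optimal for every pair $\lambda<M$, since each such pair is realized by a gamma distribution of weights or, if $M=\infty$, by a Gaussian. If $\lambda=M$, the weight is a top-hat and the two sides coincide. Equations (23) and (24) are thus the best possible replacements, in terms of $P$ and $\mathcal N$, for the bounds $T_\sigma<\sigma^2$ and $\mathcal N_{\rm eff}\ge\max(1,\mathcal N)$ of LS03.

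The noisiest case has a simple description. It takes the plain mean of the objects inside a top-hat, and uses the nearest object of the support when the top-hat is empty.

For $P=0$, Eq. (23) gives

$$
T_\sigma\le\sigma^2\,t(\mathcal N)\le b_*\,\frac{\sigma^2}{\mathcal N},\qquad b_*=\max_\lambda\,\lambda t(\lambda)\simeq1.386, \tag{25}
$$

and $b_*$ cannot be lowered. To evaluate it, note that $b=\lambda t$ obeys $b'=1-\mathrm e^{-\lambda}-(1-1/\lambda)b$. At a stationary point, $\lambda>1$ and $b$ equals the strictly decreasing function $\lambda(1-\mathrm e^{-\lambda})/(\lambda-1)$. Every stationary point is therefore a strict maximum, so there is only one. Numerically, it lies at $\lambda\simeq3.27$.

For $P=0$ the lower limit in Eq. (23) is zero, so a positive lower limit requires a further moment. The rule $\nu_3$ has mass $d=1-S_2^2/S_3$ at the origin and one node at $v=S_3/S_2$. An integration by parts turns Eq. (8) into $T=-\int s\varphi''\mathrm e^{-\varphi}\mathrm ds$, which gives

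$$
\frac{T_\sigma}{\sigma^2}\ge\Bigl\langle\frac{K}{(K+d/v)^2}\Bigr\rangle,\qquad K\text{ Poisson with mean }S_2^3/S_3^2 . \tag{26}
$$

For example, consider any weight with $P=0$ that shares three moments with a two-dimensional Gaussian at $\mathcal N=16/3$. Evaluating Eqs. (25) and (26) gives $0.95<\mathcal NT_\sigma/\sigma^2<1.30$. Agreement of the kind noticed in LS03 is thus enforced by the first few moments, whatever the geometry.

### 3.3. Fixed number of objects

Suppose that there are exactly $N\ge2$ objects, with independent positive weights of law $\mu/M$, where $M<\infty$. The calculation of Eq. (12) now gives

$$
\Bigl\langle\sum_np_n^2\Bigr\rangle=1-\frac{N(N-1)}{M^2}\int_0^Mh(x)\Bigl(1-\frac xM\Bigr)^{N-2}\mathrm dx . \tag{27}
$$

This functional satisfies both parts of Lemma 1, so Theorem 1 applies to it. For $k=2$, put $\kappa=\lambda/M=\langle w\rangle^2/\langle w^2\rangle$. With $h=h_2$, the subtracted term is $\langle\sum_{n\ne m}p_np_m\rangle$ for weights that equal $1$ with probability $\kappa$ and vanish otherwise. Hence

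$$
\Bigl\langle\frac{\sum w_n^2}{(\sum w_n)^2}\Bigr\rangle\le\Bigl\langle\frac1{\max(K,1)}\Bigr\rangle,\qquad K\sim\mathrm{Binomial}(N,\kappa), \tag{28}
$$

and the bound is optimal for every $N$ and $\kappa$. For comparison, Theorem 2.1 of Agapiou et al. (2017) bounds the mean square error of self-normalized importance sampling by $4/(N\kappa)$, for test functions of modulus at most $1$. Applied to independent random signs, it gives the bound $4/(N\kappa)$ for the left side of Eq. (28).

### 3.4. Moments expansion

The expansion of LS01 and LS03 consists of the first terms of the series

$$
c_v\sim\sum_{n\ge0}(-1)^n\frac{\langle(y-1)^n\rangle}{(1+v)^{n+1}} .
$$

It is meant for high densities. At any fixed density it diverges, because $y>3+2v$ with positive probability. The intervals (21), in contrast, are nested, since $\mathcal W_{k+1}\subset\mathcal W_k$. For a bounded weight they shrink to the true value. Indeed, $\nu_j\to\nu$ weakly by the Weierstrass theorem, and $h_j(x)=0$ for $x\ge M$, so Lemma 1(b) applies.

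Half the length of the interval is the smallest worst-case error of *any* formula based on $P,S_1,\dots,S_k$. We now find its order for the most common weight.

**Theorem 2.** *Consider a Gaussian weight on the whole plane, with uniform density and weight number $\mathcal N$. Let $W_k$ be the length of the range of $T_\sigma/\sigma^2$ over the corresponding class $\mathcal W_k$. There is a constant $A(\mathcal N)$ such that, for all $k\ge2$,*

$$
\frac{1-\mathrm e^{-2}}2\,\mathcal N\,\Bigl(\frac{2}{\mathrm ek}\Bigr)^{\mathcal N}\le W_k\le A(\mathcal N)\,k^{-\mathcal N}. \tag{29}
$$

*Proof.* Multiplying all weights by a constant changes neither $h$ nor the integrals in Eq. (8). We may therefore take $w=\exp(-|\theta|^2/2\theta_0^2)$. Then $\mathrm d\nu=\alpha\,\mathrm dw$ on $(0,1)$, with $\alpha=2\pi\theta_0^2\rho=\mathcal N/2$, and

$$
\varphi'(s)=\alpha\,\frac{1-\mathrm e^{-s}}s,\qquad \alpha\ln(1+s)\le\varphi(s)\le\alpha s . \tag{30}
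$$

Put $m=\lfloor k/2\rfloor$. The nodes of $\nu_{2m}$ are the zeros of $L_m(1-2w)$, where $L_m$ is the Legendre polynomial.

*Lower bound.* The polynomial $[1-L_m(1-2w)]/w$ has degree $m-1$ and equals $1/w$ at the nodes. Hence

$$
M_{2m}=\alpha\int_{-1}^1\frac{1-L_m(u)}{1-u}\,\mathrm du=2\alpha H_m,\qquad H_m=\sum_{n=1}^m\frac1n . \tag{31}
$$

Here we used the Christoffel–Darboux identity $n(L_{n-1}-L_n)/(1-u)=\sum_{l<n}(2l+1)L_l$, whose right side has integral $2$.

For $x\ge M_{2m}$ we have $h_{2m}(x)=0$. Since $M_{2m}\ge2\alpha$, Eq. (30) also gives $\psi(x)\ge2$, so $h(x)\ge\alpha(1-\mathrm e^{-2})$. For smaller $x$ we have $h\ge h_{2m}$ by Eq. (14). Therefore

$$
W_k\ge T[\nu_{2m}]-T[\nu]=\int_0^\infty(h-h_{2m})\,\mathrm e^{-x}\mathrm dx\ge\alpha(1-\mathrm e^{-2})\,\mathrm e^{-\mathcal NH_m}. \tag{32}
$$

The lower bound follows from $H_m\le1+\ln(k/2)$.

*Upper bound.* Since $W_k\le W_{2m}$, it suffices to compare $\nu_{2m-1}$ with $\nu_{2m}$. Put $\xi=\varphi_{2m-1}-\varphi_{2m}$. The transform of $\xi'$ is rational, with denominator $z\prod_i(z+a_i)$, where the $a_i$ run over the $2m-1$ positive nodes of the two rules. The rules agree up to degree $2m-2$, so this transform is $O(z^{-2m})$ at infinity. Its numerator is therefore constant.

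The residue at $z=0$ is the end-point mass of the Radau–Legendre rule, which is $\alpha/m^2$. Hence

$$
\mathcal L[\xi'](z)=\frac{\alpha}{m^2z}\prod_i\Bigl(1+\frac z{a_i}\Bigr)^{-1},\qquad
\xi'(s)=\frac\alpha{m^2}\Pr(Z\le s), \tag{33}
$$

where $Z$ is a sum of independent exponential variables with rates $a_i$.

Let $r=\lceil\alpha\rceil$ and suppose that $m\ge r$. The product of $1+z/a_i$ over the Gauss nodes alone is

$$
L_m(1+2z)=\sum_{l=0}^m\binom ml\binom{m+l}{l}z^l\ge\Bigl(\frac{m^2z}{r^2}\Bigr)^r .
$$

The Markov inequality $\Pr(Z\le s)\le\mathrm e\,\langle\mathrm e^{-Z/s}\rangle$ thus gives $\Pr(Z\le m^2u)\le\mathrm e\,r^{2r}u^r$.

We now use Eq. (8), together with $\xi\ge0$ and $\varphi_{2m}'\le\varphi'\le\alpha/s$. Substituting $s=m^2u$,

$$
\begin{aligned}
W_{2m}&\le\int_0^\infty s\,\xi'\,(2\varphi_{2m}'+\xi')\,\mathrm e^{-\varphi_{2m-1}}\,\mathrm ds\\
&\le\alpha^2\int_0^\infty(2+u)\Pr(Z\le m^2u)\,\mathrm e^{-\varphi_{2m-1}(m^2u)}\,\mathrm du .
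\end{aligned} \tag{34}
$$

We have $\varphi_{2m-1}\ge\varphi$ and $\varphi_{2m-1}'\ge\alpha/m^2$. The exponential is therefore at most $(m^2u)^{-\alpha}$ for $u\le1$, and at most $m^{-2\alpha}\mathrm e^{-\alpha(u-1)}$ for $u\ge1$. It follows that

$$
W_{2m}\le\bigl(3\mathrm e\,\alpha^2r^{2r}+3\alpha+1\bigr)\,m^{-\mathcal N}. \tag{35}
$$

The finitely many cases $m<r$ are covered by $W_k\le1$. Since $m\ge k/3$, the upper bound follows. ∎

Thus no resummation of the moments can guarantee geometric convergence over these classes. At $\mathcal N=1$, for instance, Eq. (32) shows that at least 24 moments are needed to guarantee an error below $0.01\,\sigma^2$.

## 4. Conclusion

We have determined how much the moments of a non-negative weight say about the measurement noise of a Poisson-sampled map at one point. The noise, the effective weight number and the correcting factor are all monotone in one function $h$, and quadrature rules bound this function pointwise. This gives their exact ranges from $P$ and $k\ge2$ moments of any weight with infinitely many values, on finite and infinite fields.

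For $P=0$, the noise can exceed $\sigma^2/\mathcal N$ by about 39%, and by no more. For the moments of a Gaussian on a uniformly populated plane, the remaining uncertainty decreases as $k^{-\mathcal N}$. We have not treated the Poisson noise of a non-constant signal, or the covariance between distinct points, both of which depend on more than the distribution of a single weight.

## Appendix A: Weights that approach the limits

Let $j\in\{k-1,k\}$, and write $\nu_j=d\,\delta_0+\sum_in_ia_i\,\delta_{a_i}$, where $\delta_a$ is the unit mass at $a$. Note that $d>0$ only if $M=\infty$. Define

$$
\ell=M-\sum_in_i,\qquad \gamma=S_k-\int w^{k-1}\mathrm d\nu_j . \tag{A.1}
$$

We have $0\le\ell\le\infty$, because $M_j\le M$. If $j=k$, then $\gamma=0$. If $j=k-1$, exactness in the lower degrees shows that $\gamma$ equals $\int\omega^2\mathrm d\nu$, $\int w\omega^2\mathrm d\nu$ or $\int\omega^2\mathrm d\mu$ in the three cases of Sect. 2.2. In every case $\gamma\ge0$.

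**Construction.** For small $\epsilon>0$, put

$$
\mu_\epsilon=\sum_in_i\delta_{a_i}+\frac d\epsilon\,\delta_\epsilon+\gamma\epsilon^k\delta_{1/\epsilon}+\zeta_\epsilon,
\qquad \mathrm d\zeta_\epsilon=\epsilon\,\frac{\mathrm dw}w\ \text{ on }\bigl(\epsilon\,\mathrm e^{-\ell/\epsilon},\epsilon\bigr). \tag{A.2}
$$

The four terms describe the steps, a low and wide plateau, a narrow spike, and a steeply falling skirt of mass $\ell$. As $\epsilon\to0$, the measure $w\mu_\epsilon$ tends weakly to $\nu_j$, and the moments of $\mu_\epsilon$ of orders $1,\dots,k$ tend to $S_1,\dots,S_k$. The total mass tends to $M$ if $M<\infty$, and is infinite otherwise.

**Exact matching of the moments.** Let $I=\{0,\dots,k\}$ if $M<\infty$, and $I=\{1,\dots,k\}$ otherwise. Let $\mathbf S=(S_i)_{i\in I}$, and let $\mathbf S_\epsilon$ be the corresponding vector for $\mu_\epsilon$.

The vector $\mathbf S$ lies in the interior of the convex cone generated by the vectors $(w^i)_{i\in I}$ with $w>0$. Otherwise a separating hyperplane would give a non-zero polynomial $p$, non-negative on $(0,\infty)$, with $\int p\,\mathrm d\mu\le0$. This is impossible for a weight with infinitely many values.

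Hence $\mathbf S$ is interior to a simplex whose vertices lie in the cone. Every vector near $\mathbf S$ is therefore the moment vector of a positive measure of uniformly bounded mass, carried by a fixed finite subset of $(0,\infty)$. Put $\eta=\epsilon+|\mathbf S-\mathbf S_\epsilon|^{1/2}$, and let $\chi_\epsilon$ be such a measure for the vector

$$
\mathbf S+\frac{1-\eta}{\eta}(\mathbf S-\mathbf S_\epsilon),
$$

which tends to $\mathbf S$. Then $\tilde\mu_\epsilon=(1-\eta)\mu_\epsilon+\eta\chi_\epsilon$ belongs to $\mathcal W_k$, and $w\tilde\mu_\epsilon\to\nu_j$ weakly.

**Convergence.** It remains to check the second hypothesis of Lemma 1(b). There is nothing to check unless $M_j<M$, and in that case $d=0$. Let $M_j<x<M$, and define $s_\epsilon$ by $\tilde\varphi_\epsilon(s_\epsilon)=x$. Since $\tilde\varphi_\epsilon(s)\to\varphi_j(s)<M_j$ for every fixed $s$, we have $s_\epsilon\to\infty$.

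For all $s$ we have $sw\,\mathrm e^{-sw}\le1$ and $\int sw\,\mathrm e^{-sw}\mathrm d\zeta_\epsilon\le\epsilon$. Therefore

$$
\tilde h_\epsilon(x)\le\sum_in_ia_is_\epsilon\,\mathrm e^{-a_is_\epsilon}+\gamma\epsilon^k+\epsilon+O(\eta)\longrightarrow0 . \tag{A.3}
$$

Lemma 1(b) now gives $F[w\tilde\mu_\epsilon]\to F[\nu_j]$, as required in Theorem 1.

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., & Stuart, A. M. 2017, Statist. Sci., 32, 405 (arXiv:1511.06196)

Eckberg, A. E. 1977, Math. Oper. Res., 2, 135

Fuchs, A., Joffe, A., & Teugels, J. 2001, Theory Probab. Appl., 46, 243

Gautschi, W. 2004, Orthogonal Polynomials: Computation and Approximation (Oxford Univ. Press)

Golub, G. H. 1973, SIAM Rev., 15, 318

Golub, G. H., & Welsch, J. H. 1969, Math. Comp., 23, 221

Karlin, S., & Studden, W. J. 1966, Tchebycheff Systems (Interscience)

Lombardi, M., & Schneider, P. 2001, A&A, 373, 359 (LS01)

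Lombardi, M., & Schneider, P. 2002, A&A, 392, 1153 (LS02)

Lombardi, M., & Schneider, P. 2003, Smooth maps from clumpy data: generalizations, arXiv:astro-ph/0306202 (LS03)

Pinkus, A., & Quesada, J. M. 2012, On Chebyshev–Markov–Krein inequalities, J. Approx. Theory, 164

Shaked, M., & Shanthikumar, J. G. 2007, Stochastic Orders (Springer)
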